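# The Boundary Layer of the Minimax Rule of Succession and a Redundancy Term of Irrational Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on $m+1$ letters is to be learned from $n$ independent observations under Kullback–Leibler loss. We determine three terms of the minimax redundancy on the whole simplex, uniformly in $m$ as $n/m\to\infty$. For fixed $m$ the third term has the exact order $n^{-2-1/\sqrt6}$. Its coefficient is an explicit multiple of the value of a variational problem on the half-line. The solution of this problem defines a sequence $a_0,a_1,\dots$ that does not depend on the alphabet. For fixed $m$ and $k$, every minimax rule gives the probability $(a_k+o(1))/n$ to a letter seen $k$ times, apart from a vanishing proportion of the count vectors if $m>1$.

*Key words:* Bernstein polynomials, rule of succession, minimax redundancy, least favorable prior, boundary layer

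## 1 Introduction

Let $\Delta_m$ be the simplex of probability vectors $u=(u_0,\dots,u_m)$, $m\ge1$. A sample of length $n$ from $u$ has the letter counts $\alpha$ with probability $B_\alpha(u)=\binom n\alpha u^\alpha$. A *rule of succession* $\alpha\mapsto q(\alpha)\in\Delta_m$ has the redundancy

$$F_q(u):=\sum_{|\alpha|=n}B_\alpha(u)\sum_{j=0}^m u_j\log\frac{u_j}{q_j(\alpha)},\tag{1.1}$$

and the problem is to find $R_{n,m}:=\min_q\max_uF_q(u)$ and the rules that attain it.

Cover [5] gave an asymptotic lower bound for $R_{n,m}$. Krichevskiy [9] found that no rule which adds a fixed constant to all counts reaches it; see also [3]. Braess and Sauer [4] proved that $nR_{n,m}\to m/2$ for fixed $m$. Their rule adds $1/2$ to the count $0$, adds $1$ to the count $1$, and adds $3/4$ to all others. Large alphabets and deviation bounds are treated in [11,12].

The first order does not single out these three numbers, so it leaves open what the minimax rule actually does with a rare letter. The second order points to a different constant,

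$$\beta:=1+\omega,\qquad \omega:=1/\sqrt6 .$$

Komaki [8] showed that the add-$\beta$ rule is minimax up to $o(n^{-2})$ if $m$ is fixed and the simplex is replaced by the set $\{u_j\ge\epsilon_n \text{ for all } j\}$, where $n^{-3/4}\ll\epsilon_n\ll n^{-1/\beta}$. On the whole simplex that rule is not even optimal to first order.

We describe how the optimal rule passes from the boundary to the interior, and what the passage costs. Put $c_m:=\Gamma((m+1)\beta)/(\Gamma(\beta)\Gamma(m\beta))$. According to Theorem 8, there is an absolute constant $S>0$ such that

$$R_{n,m}=\frac m{2n}-\frac{m\,[\,1+(7+2\sqrt6)(m+1)\,]}{12\,n^2}+(S+o(1))\,\frac{(m+1)\,c_m}{n^{2+1/\sqrt6}}\tag{1.2}$$

whenever $n/m\to\infty$. The second term is Komaki's. The third term shows that $R_{n,m}$ has no asymptotic expansion in rational powers of $n$. It is produced by the layer where some $u_j$ is of order $1/n$.

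The same layer determines the rule. There is a sequence $a_0<a_1<\cdots$ with $a_0\le\frac12$ such that, for fixed $m$ and $k$, every rule that is optimal up to $o(n^{-2-\omega})$ satisfies

$$n\,q_j(\alpha)\to a_k\qquad\text{if }\alpha_j=k .$$

For $m>1$ a vanishing proportion of these $\alpha$ has to be excepted (Theorem 10). The added amounts $a_k-k$ behave like $\beta-Sk^{-\omega}$ in the sense of Abel means, with the constant $S$ of (1.2) (Theorem 9). In particular, finitely many corrections of an additive rule never achieve (1.2).

That second order minimax problems lead to energy functionals of the square root of the prior goes back to Levit [10] and Bickel [2]. We refer to [6] for Poisson means and to [1] for predictive densities. In the boundary layer the counts stay bounded, so the energy has to be kept discrete and nonlinear. The rule of Braess and Sauer enters at the decisive point: it shows that least favorable priors cannot accumulate too much mass in the layer. The constant $S$ and the numbers $a_k$ are characterized variationally, and we have no closed form for them.

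## 2 Interior Estimate

Unless stated otherwise, limits are taken along an arbitrary sequence of pairs $(n,m)$ with $n/m\to\infty$, and $C,c$ denote positive constants that do not depend on $n$ and $m$. We write $B^n_k(x)=\binom nkx^k(1-x)^{n-k}$. The function

$$\ell(x,y):=x\log(x/y)-x+y$$

is jointly convex, positively homogeneous and lower semicontinuous on $[0,\infty)^2$, and

$$(\sqrt x-\sqrt y)^2\le\ell(x,y)\le(x-y)^2/y .\tag{2.1}$$

The limit of (1.1) at the boundary is expressed by the Poisson risk of a positive sequence $a=(a_k)$,

$$\Phi_a(z):=e^{-z}\sum_{k\ge0}\frac{z^k}{k!}\,\ell(z,a_k),\qquad z\ge0 .$$

For $a_k=k+\gamma$ we write $\Phi^\gamma$. The following expansion is a form of the calculations in [4,8] with a remainder that is uniform up to the boundary layer.

**Lemma 1** *Fix $\gamma>0$. If $X$ is binomial with parameters $n,x$, and $z=nx\ge1$, then*

$$z\,\mathbb E\log\frac z{X+\gamma}=\Big(\frac12-\gamma\Big)\Big(1-\frac1n\Big)-\frac x2+\frac x{12n}+\frac{6\gamma^2-12\gamma+5}{12z}+O(z^{-2})\tag{2.2}$$

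*uniformly in $n$ and $x$.*

PROOF. Let $Y=(X+\gamma-z)/z$. The central moments of $X$ give

$$\mathbb EY=\frac\gamma z,\qquad \mathbb EY^2=\frac{1-x}z+\frac{\gamma^2}{z^2},$$

$$\mathbb EY^3=\frac{(1-x)(1-2x+3\gamma)}{z^2}+O(z^{-3}),\qquad \mathbb EY^4=\frac{3(1-x)^2}{z^2}+O(z^{-3}),$$

while $\mathbb EY^5$ and $\mathbb EY^6$ are $O(z^{-3})$. For $Y\ge-\frac12$, the function $\log(1+Y)$ differs from its Taylor polynomial of degree five by at most $CY^6$. The event $Y<-\frac12$ has probability at most $e^{-z/8}$, and there the difference is at most $C\log(2+z)$. Inserting the moments yields (2.2). $\square$

Letting $n\to\infty$ for fixed $z$, we obtain

$$\Phi^\gamma(z)=\frac12+\frac{6\gamma^2-12\gamma+5}{12z}+O(z^{-2}).\tag{2.3}$$

The numerator vanishes at $\gamma=\beta$. Set $V:=\Phi^\beta-\frac12$ and, for $0\le z\le n$,

$$V_n(z):=z\,\mathbb E\log\frac z{X+\beta}+\Big(\beta-\frac12\Big)\Big(1-\frac1n\Big)+\frac x2-\frac x{12n}.$$

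Then

$$|V_n(z)|,\ |V(z)|\le C(1+z)^{-2},\qquad V_n\to V\ \text{ uniformly on compact sets.}\tag{2.4}$$

With $N:=n+(m+1)\beta$, the rule $q_j=(\alpha_j+\beta)/N$ has the redundancy $\rho+\frac1n\sum_jV_n(nu_j)$, where

$$\begin{aligned}\rho&:=\log\frac Nn-(m+1)\Big(\beta-\frac12\Big)\frac{n-1}{n^2}-\frac1{2n}+\frac1{12n^2}\\&\phantom{:}=\frac m{2n}-\frac{m[1+(7+2\sqrt6)(m+1)]}{12n^2}+O\Big(\frac{m^3}{n^3}\Big).\end{aligned}\tag{2.5}$$

Now let $\pi$ be a prior on $\Delta_m$, let $Q(\alpha)=\mathbb E_\pi[u\mid\alpha]$ be its Bayes rule, and put $r(\pi)=\int F_Q\,d\pi$. Every rule $q$ satisfies

$$\int F_q\,d\pi=r(\pi)+\sum_{j=0}^m\mathbb E_\pi\,\ell(Q_j,q_j).\tag{2.6}$$

By the minimax theorem, $R_{n,m}=\max_\pi r(\pi)$; see [7, Theorem 2]. Maximizers are called *least favorable*. Since $r$ is concave, there is a symmetric one.

The natural unit for the prior mass of the layer is

$$\varepsilon:=c_mn^{-\beta}\asymp(m/n)^\beta .$$

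For symmetric $\pi$, let $\nu_\pi$ be the law of $nu_0$ divided by $\varepsilon$. Applying (2.6) to the add-$\beta$ rule gives the exact formula

$$r(\pi)=\rho+\frac{(m+1)\varepsilon}n\,W_n(\pi),\qquad W_n(\pi):=\int V_n\,d\nu_\pi-\frac n\varepsilon\,\mathbb E_\pi\,\ell\Big(Q_0,\frac{\alpha_0+\beta}N\Big).\tag{2.7}$$

Since $\beta<2$, the remainder in (2.5) is $o(m\varepsilon/n)$. Thus (1.2) is equivalent to $\max_\pi W_n(\pi)\to S$. The next lemma lets us pass to the limit in the integral.

**Lemma 2** *Let $\nu_n$ be measures on $[0,n]$ that converge vaguely on $[0,\infty)$ to $\nu$ and satisfy*

$$\nu_n[0,L]\le CL^\beta\qquad\text{for all }L\ge1 .\tag{2.8}$$

*Then $\int V_n\,d\nu_n\to\int V\,d\nu$. For each $k$, the integrals of $B_k^n(z/n)$ and of $B_k^{n+1}(z/n)$ with respect to $\nu_n$ tend to $\frac1{k!}\int z^ke^{-z}d\nu$.*

PROOF. All integrands converge locally uniformly and are $O((1+z)^{-2})$ uniformly in $n$. By (2.8), the range $z>L$ contributes $O(L^{\beta-2})$. $\square$

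## 3 A Variational Problem at the Boundary

For a measure $\nu$ on $[0,\infty)$ put

$$p_k(\nu):=\frac1{k!}\int z^ke^{-z}d\nu,\qquad \varphi_k(\nu):=\frac{k!\,p_k(\nu)}{\Gamma(k+\beta)},\qquad a_k(\nu):=(k+\beta)\frac{\varphi_{k+1}(\nu)}{\varphi_k(\nu)} .$$

If $p_k(\nu)>0$, then $a_k(\nu)$ is the posterior mean of a Poisson parameter after the observation $k$. The measure $d\nu^0:=z^{\beta-1}dz$ has $\varphi_k\equiv1$. We define the *energy*

$$\mathcal E(\nu):=\sum_{k\ge0}p_k\,\ell(a_k,k+\beta)=\sum_{k\ge0}w_k\,\ell(\varphi_{k+1},\varphi_k),\qquad w_k:=\frac{\Gamma(k+\beta+1)}{k!}\asymp(k+1)^\beta ,$$

where terms with $p_k=0$ are omitted. Let $\mathcal M$ be the convex cone of measures for which all $p_k$ and $\mathcal E$ are finite.

Since $\sum_{i\ge k}1/w_i=O(k^{-\omega})$, it follows from (2.1) and the Cauchy–Schwarz inequality that $\varphi_\infty(\nu):=\lim\varphi_k(\nu)$ exists for $\nu\in\mathcal M$, and

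$$\sqrt{\varphi_k}-\sqrt{\varphi_\infty}=o(k^{-\omega/2}).\tag{3.1}$$

Markov's inequality gives $\nu[0,L]\le2\sum_{k\le2L}p_k=O(L^\beta)$, so $V$ is integrable. We set

$$W(\nu):=\int V\,d\nu-\mathcal E(\nu),\qquad S:=\sup\{W(\nu):\ \nu\in\mathcal M,\ \varphi_\infty(\nu)=1\}.\tag{3.2}$$

The functional $W$ is concave and positively homogeneous.

**Theorem 3** *We have $0<S<\infty$, and the supremum in (3.2) is attained by exactly one measure $\nu^*$.*

Finiteness and existence will come out of the limit process in Section 5. Uniqueness can be seen at once. For two maximizers, all $\varphi_k$ are positive, and the convexity inequality for each term $\ell(\varphi_{k+1},\varphi_k)$ must be an equality. Hence the ratios $\varphi_{k+1}/\varphi_k$ agree, and so do the $\varphi_k$ because they tend to $1$. The measure $e^{-z}d\nu$ has an exponential moment and is therefore determined by its moments.

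Positivity follows from the next lemma.

**Lemma 4** $W(\nu^0)=\int_0^\infty V(z)z^{\beta-1}dz>0$.

PROOF. Frullani's integral for the logarithm gives

$$V(z)-V(0)=z\int_0^\infty\Big(e^{-\beta t-z(1-e^{-t})}-e^{-zt}\Big)\frac{dt}t .$$

Put $H_s(t):=e^{-\beta t}\big(t/(1-e^{-t})\big)^{s+1}$. For $-1<\operatorname{Re}s<0$ we obtain

$$\int_0^\infty(V(z)-V(0))z^{s-1}dz=\Gamma(s+1)\int_0^\infty(H_s(t)-1)\,t^{-s-2}dt .$$

To justify Fubini's theorem, add and subtract $e^{-\beta t-zt}$ in the integrand. The two resulting parts have constant sign and are integrable.

We continue both sides meromorphically in $s$ by splitting the integrals at $1$ and subtracting Taylor terms at the origin. For $1<\operatorname{Re}s<2$ the left side becomes $\int Vz^{s-1}dz$, by (2.4). On the right side, the constant $1$ is replaced by the quadratic Taylor polynomial of $H_s$.

Take $s=\beta$, and write $\kappa=\omega/2$, $\gamma=(\beta+1)/24$ and $v=\kappa t+\gamma t^2$. From $\sinh y\le ye^{y^2/6}$ we get

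$$H_\beta(t)=e^{-\kappa t}\Big(\frac{t/2}{\sinh(t/2)}\Big)^{\beta+1}\ge e^{-v}\ge\frac{2-v}{2+v}.$$

The Taylor polynomial is $1-v+\kappa^2t^2/2$. Hence

$$W(\nu^0)\ge\Gamma(\beta+1)\int_0^\infty\Big(\frac{v^2}{2+v}-\frac{\kappa^2t^2}2\Big)t^{-\beta-2}dt .$$

The integrand is positive if $(1+\gamma t/\kappa)^2>1+v/2$. This holds for all $t>0$, since $\gamma>\kappa^2=1/24$. $\square$

So the potential $V$ attracts mass, and we need a reason why it cannot attract too much. Let

$$b_0=\tfrac12,\qquad b_1=2,\qquad b_k=k+\tfrac34\quad(k\ge2).$$

We use the following result of Braess and Sauer [4, Section 5 and Theorem 8], where $\Phi_b$ is called $\tilde\Phi$:

$$\Phi_b(z)\le\tfrac12\qquad\text{for all }z\ge0 .\tag{3.3}$$

Their proof includes a numerical evaluation on $[0,15]$. Since $\Phi_b-\Phi^{3/4}$ decays exponentially, (2.3) gives $\Phi_b(z)-\frac12\sim-5/(96z)$. Thus (3.3) is strict for large $z$.

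Measures will be cut off by an operation that acts diagonally on the $\varphi_k$. For $0<\theta<1$ define $T_\theta\nu$ by

$$\int G\,dT_\theta\nu:=\theta^\beta\int G(\theta z)\,e^{-(1-\theta)z}d\nu(z).$$

Then

$$\varphi_k(T_\theta\nu)=\theta^{k+\beta}\varphi_k(\nu),\qquad dT_\theta\nu^0=e^{-(1/\theta-1)z}d\nu^0 .\tag{3.4}$$

For $\nu\in\mathcal M$, dominated convergence shows that $\int V\,dT_\theta\nu\to\int V\,d\nu$ as $\theta\to1$.

**Lemma 5** *If $\nu\in\mathcal M$, $\nu\ne0$ and $\varphi_\infty(\nu)=0$, then $W(\nu)<0$.*

PROOF. We use the identity $\ell(\theta x,y)=\theta\ell(x,y)+\theta x\log\theta+(1-\theta)y$, the inequality $\log\theta\le\theta-1$, and $w_k-w_{k-1}=\beta\,\Gamma(k+\beta)/k!$ with $w_{-1}=0$. They yield

$$\mathcal E(T_\theta\nu)\le\mathcal E(\nu)+\beta(1-\theta)\sum_k\theta^kp_k(\nu).$$

By (3.1) we have $p_k(\nu)\to0$, so the last term vanishes as $\theta\to1$. Hence $W(\nu)\le\liminf W(T_\theta\nu)$.

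The measure $T_\theta\nu$ has an exponential moment. Comparing the rules $k+\beta$ and $b_k$ with its Bayes rule $\theta a_k(\nu)$, as in (2.6), we find

$$W(T_\theta\nu)=\int\Big(\Phi_b-\frac12\Big)dT_\theta\nu-\sum_k\theta^{k+\beta}p_k(\nu)\,\ell(\theta a_k(\nu),b_k).$$

Both parts are nonpositive by (3.3), and Fatou's lemma gives

$$W(\nu)\le\int\Big(\Phi_b-\frac12\Big)d\nu-\sum_kp_k(\nu)\,\ell(a_k(\nu),b_k).$$

If the sum is positive, we are done. If it is zero, then $a_0(\nu)=\frac12$, so all $p_k(\nu)$ are positive and $a_k(\nu)=b_k$ for all $k$. The posterior means are then unbounded, and so is the support of $\nu$. This makes the integral negative. $\square$

We call $g$ a *profile* if it is a positive $C^1$ function on $[0,\infty)$ that equals $1$ outside a compact interval.

**Lemma 6** *Let $\nu\in\mathcal M$ and $\varphi_\infty(\nu)=1$. There are profiles $g_i$ such that $W(g_i\nu^0)\to W(\nu)$ and $\varphi_k(g_i\nu^0)\to\varphi_k(\nu)$ for every $k$.*

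PROOF. By (3.4), $\nu^\theta:=\nu^0-T_\theta\nu^0+T_\theta\nu$ is a positive measure, and

$$\varphi_k(\nu^\theta)=1+\theta^{k+\beta}(\varphi_k-1),\qquad \varphi_k=\varphi_k(\nu).$$

These numbers lie between two positive constants. By (2.1), the $k$-th term of $\mathcal E(\nu^\theta)$ is at most

$$Cw_k(\varphi_{k+1}-\varphi_k)^2+C(1-\theta)^2\theta^{2k}w_k(\varphi_k-1)^2 .$$

The first part is summable. The sum of the second parts tends to zero as $\theta\to1$, because $w_k(\varphi_k-1)^2=o(k)$ by (3.1). Hence $W(\nu^\theta)\to W(\nu)$.

Now fix $\theta$. Replace $T_\theta\nu$ by its restriction to $[0,L]$, and $T_\theta\nu^0$ by $\chi_LT_\theta\nu^0$. Here $\chi_L$ is smooth with compact support, $0\le\chi_L<1$, and $\chi_L\to1$ pointwise as $L\to\infty$. Then, for fixed $L$, approximate the restricted measure weakly by measures with smooth densities of compact support in $(0,L+1)$.

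In both steps the numbers $\varphi_k$ converge, stay above $1-\theta^\beta$, and satisfy a common bound $|\varphi_k-1|\le C\theta^k$. Thus the energies converge, and so do the integrals of $V$. The final measures have the form $g\nu^0$ with a profile $g$, and a diagonal sequence has the required properties. $\square$

## 4 Priors in Several Variables

A profile can be imposed on all faces of the simplex at once. When $m$ is large, many letters may lie in the layer simultaneously, and we have to show that their interaction is negligible.

Fix a profile $g$. In this section constants may depend on $g$. The function $h(z):=zg'(z)/g(z)$ is bounded, and we choose $M$ such that $g=1$ outside $[0,M]$. For $l\ge1$ and $s>0$, let $\pi_{l,s}$ be the law with the density

$$Z_l(s)^{-1}\prod_{j=0}^{l-1}g(su_j)$$

with respect to the Dirichlet$(\beta,\dots,\beta)$ distribution on $l$ letters. Here $Z_l(s)$ is the normalizing constant.

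**Proposition 7** *For $\pi=\pi_{m+1,n}$ we have $W_n(\pi)\to W(g\nu^0)$. Moreover, for each $k$ we have $nQ_0(\alpha)\to a_k(g\nu^0)$, uniformly over all $\alpha$ with $\alpha_0=k$.*

PROOF. *The marginal law.* For $l\ge2$ the density of $u_0$ under $\pi_{l,s}$ is

$$c_{l-1}\,x^{\beta-1}(1-x)^{(l-1)\beta-1}g(sx)\,\frac{Z_{l-1}(s(1-x))}{Z_l(s)} .\tag{4.1}$$

Differentiation under the integral sign shows that

$$|s(\log Z_l)'(s)|=l\,|\mathbb E\,h(su_0)|\le Cl\,\pi_{l,s}\{su_0\le M\}\le Cl .\tag{4.2}$$

Therefore, on $[0,1/(2l)]$, the density (4.1) is $x^{\beta-1}$ times a function whose maximum is at most $C$ times its minimum. If $s\ge2Ml$, comparing the masses of $[0,M/s]$ and $[0,1/(2l)]$ gives

$$\pi_{l,s}\{su_0\le M\}\le C(l/s)^\beta .\tag{4.3}$$

This bound is trivial for $s<2Ml$ and for $l=1$.

We insert (4.3) into (4.2). For fixed $\delta>0$ it follows that

$$Z_m(n(1-x))/Z_m(n)=(1-x)^{o(m)}\qquad\text{uniformly for }x\le1-\delta .$$

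For $x>1-\delta$ the quotient is at most $C^m$. Since (4.1) has integral one,

$$\frac{Z_{m+1}(n)}{Z_m(n)}=c_m\int_0^1x^{\beta-1}(1-x)^{m\beta-1}g(nx)\frac{Z_m(n(1-x))}{Z_m(n)}\,dx .$$

The range $x>1-\delta$ contributes at most $c_mC^{m+1}\delta^{m\beta}$, which tends to zero with $\delta$, uniformly in $m$. Replacing $g(nx)$ by $1$ costs $O(\varepsilon)$. Finally, multiplying the parameter $m\beta$ of the beta integral by $1+o(1)$ changes its value by a factor $1+o(1)$. Hence $Z_{m+1}(n)/Z_m(n)\to1$.

Consequently, $\nu_\pi$ has the density

$$(1+o(1))\,z^{\beta-1}g(z)\,(1-z/n)^{O(m)},\qquad 0<z<n .$$

Thus $\nu_\pi\to g\nu^0$ vaguely, and (2.8) holds for $L\le n/(2m)$. It also holds for larger $L$, since the total mass is $1/\varepsilon\le C(n/m)^\beta$. Lemma 2 yields

$$\int V_n\,d\nu_\pi\to\int Vg\,d\nu^0,\qquad \varepsilon^{-1}\mathbb P_\pi(\alpha_0=k)\to p_k(g\nu^0).\tag{4.4}$$

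*Small counts.* Write $u=(x,(1-x)u')$. Since $h$ is bounded, the product $\prod_{j\ge1}g(n(1-x)u_j')$ differs from its value at $x=0$ by a factor $(1-x)^{O(m)}$. For fixed $k$ and any $\alpha$ with $\alpha_0=k$, the posterior density of $z=nu_0$ is therefore proportional to

$$z^{k+\beta-1}g(z)(1-z/n)^{n+O(m)},$$

uniformly in $\alpha$. Dominated convergence proves the assertion on $nQ_0$. Together with (4.4) it gives, for fixed $K$,

$$\varepsilon^{-1}\mathbb E_\pi\big[\ell(NQ_0,\alpha_0+\beta);\ \alpha_0\le K\big]\to\sum_{k\le K}p_k(g\nu^0)\,\ell\big(a_k(g\nu^0),k+\beta\big).\tag{4.5}$$

*Large counts.* Let $H:=\sum_jh(nu_j)$. Multiply the posterior density of $(x,u')$ by $x(1-x)$, differentiate in $x$, and integrate. The result is the identity

$$NQ_0-(\alpha_0+\beta)=\mathbb E[h(nu_0)\mid\alpha]-\mathbb E[u_0H\mid\alpha].\tag{4.6}$$

As $|H|\le Cm=o(N)$, it implies $Q_0\le C(\alpha_0+\beta)/N$. Moreover, $\mathbb E[u_0H\mid\alpha]^2\le Q_0\,\mathbb E[u_0H^2\mid\alpha]$. From (2.1) and (4.6) we conclude that

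$$\mathbb E_\pi\big[\ell(NQ_0,\alpha_0+\beta);\ \alpha_0>K\big]\le\frac2K\,\mathbb E\,h(nu_0)^2+\frac CN\,\mathbb E[u_0H^2].$$

By (4.3), the first term is $O(\varepsilon/K)$. By symmetry and (4.3),

$$\mathbb E[u_0H^2]=\frac{\mathbb EH^2}{m+1}\le C\,\mathbb E|H|\le Cm\varepsilon ,$$

so the second term is $o(\varepsilon)$. Since $N/n\to1$, we may let $K\to\infty$ in (4.5) and find that the second part of $W_n(\pi)$ in (2.7) tends to $\mathcal E(g\nu^0)$. $\square$

Combining the proposition with Lemmas 4 and 6, we have

$$\liminf\ \max_\pi W_n(\pi)\ge S>0,\tag{4.7}$$

where the value $S=\infty$ has not yet been excluded.

## 5 Reduction to One Variable

For the opposite inequality we follow a single barycentric coordinate under a least favorable prior.

**Theorem 8** *Let $S$ be defined by (3.2). Then (1.2) holds along every sequence of pairs $(n,m)$ with $n/m\to\infty$. If $\pi$ is any symmetric least favorable prior for $(n,m)$, then $\nu_\pi\to\nu^*$ vaguely.*

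PROOF. *The reference law.* Under the Dirichlet$(\beta,\dots,\beta)$ prior, the event $\alpha_0=k$ has the probability

$$\mu_k=(1+o(1))\,\varepsilon\,\frac{\Gamma(k+\beta)}{k!}\,t_k,\qquad t_k:=\prod_{i<k}\frac{n-i}{n-i+m\beta-1},$$

where the factor $1+o(1)$ does not depend on $k$. The $t_k$ decrease. Since $m\beta-1\ge m\omega$, they satisfy

$$t_k\le e^{-ckm/n},\qquad t_k\le C\Big(\frac{n-k+1}n\Big)^\omega,$$

and $t_k\ge e^{-\beta}$ for $k\le n/(2m)$.

For $0<\delta<e^{-\beta}$, let $K$ be the largest $k\le n$ with $t_k\ge\delta$. Put $y_k:=(k+\beta)/N$. The three estimates give

$$K\ge\Big\lfloor\frac n{2m}\Big\rfloor,\qquad 1-y_k\ge c_\delta\quad(k\le K),\qquad\sum_{k>K}\mu_k\le C\sqrt\delta .\tag{5.1}$$

For the last one we have used $t_k\le\sqrt\delta\,e^{-ckm/(2n)}$ for $k>K$.

*The discrete energy.* Let $\pi$ be symmetric and least favorable. For $0\le k\le n+1$, let $f_k$ be the quotient of the expectations of $B^{n+1}_k(u_0)$ under $\pi$ and under the Dirichlet prior. With $\psi_k:=(1-y_k)f_k+y_kf_{k+1}$, degree elevation gives

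$$\mathbb P_\pi(\alpha_0=k)=\mu_k\psi_k,\qquad\mathbb E_\pi[u_0;\ \alpha_0=k]=\mu_ky_kf_{k+1}.$$

We condition on $\alpha_0$ in (2.7) and apply Jensen's inequality:

$$W_n(\pi)\le\int V_n\,d\nu_\pi-e_n,\qquad e_n:=\frac n\varepsilon\sum_{k=0}^n\mu_ky_k\,\ell(f_{k+1},\psi_k).\tag{5.2}$$

The weights are $n\mu_ky_k/\varepsilon=(1+o(1))w_kt_k$. Since $\psi_k$ lies between $f_k$ and $f_{k+1}$,

$$|\sqrt{f_{k+1}}-\sqrt{\psi_k}|=\frac{(1-y_k)|f_{k+1}-f_k|}{\sqrt{f_{k+1}}+\sqrt{\psi_k}}\ge\frac{1-y_k}2\,|\sqrt{f_{k+1}}-\sqrt{f_k}| .$$

Let $\tau_n:=1+e_n$. From (2.1), (5.1) and the Cauchy–Schwarz inequality we obtain

$$|\sqrt{f_k}-\sqrt{f_i}|\le C_\delta\sqrt{\tau_n}\,(i+1)^{-\omega/2},\qquad0\le i\le k\le K+1 .\tag{5.3}$$

*Compactness.* First fix $\delta$ so small that $\sum_{k\le K}\mu_k\ge\frac12$. As $\sum\mu_k\psi_k=1$, some $f_k$ with $k\le K+1$ is at most $2$. By (5.3), all of them are at most $C\tau_n$.

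Put $\nu_n:=\nu_\pi/\tau_n$. For $1\le L\le K/2$, Markov's inequality gives

$$\nu_n[0,L]\le\frac2{\varepsilon\tau_n}\sum_{k\le2L}\mu_k\psi_k\le CL^\beta .$$

For larger $L$ the same bound follows from the total mass. Hence (2.8) holds.

Every subsequence has a further subsequence along which $\tau_n\to\tau\in[1,\infty]$ and $\nu_n\to\nu$ vaguely. By Lemma 2, both $f_k/\tau_n$ and $\psi_k/\tau_n$ tend to $\varphi_k(\nu)$. Fatou's lemma and (5.2) now show that $\nu\in\mathcal M$ and

$$\mathcal E(\nu)\le1-\frac1\tau,\qquad\limsup\frac{W_n(\pi)}{\tau_n}\le\int V\,d\nu-\Big(1-\frac1\tau\Big)\le W(\nu).\tag{5.4}$$

Next let $\delta$ be arbitrarily small and fix $i$. By (5.1) and (5.3),

$$\frac1{\tau_n}\ge\sum_{k=i}^K\mu_k\frac{\psi_k}{\tau_n}\ge\big(1-C\sqrt\delta-o(1)\big)\Big(\sqrt{f_i/\tau_n}-C_\delta(i+1)^{-\omega/2}\Big)_+^2 .$$

We pass to the limit along the subsequence, then let $i\to\infty$, and then $\delta\to0$. This gives

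$$\varphi_\infty(\nu)\le1/\tau .\tag{5.5}$$

*Identification of the limit.* Suppose that $\tau=\infty$. By (4.7), $W_n(\pi)$ is eventually positive, so (5.4) gives $\int V\,d\nu\ge1$ and $W(\nu)\ge0$. In particular $\nu\ne0$. Since $\varphi_\infty(\nu)=0$ by (5.5), this contradicts Lemma 5.

Thus $\tau<\infty$, and $\nu_\pi$ converges to $\nu':=\tau\nu$. From (4.7), (5.4) and (5.5) we have

$$0<S\le\liminf W_n(\pi)\le\limsup W_n(\pi)\le W(\nu'),\qquad\varphi_\infty(\nu')\le1 .$$

Hence $S$ is finite. Lemma 5 shows that $\varphi_\infty(\nu')>0$, and by homogeneity $W(\nu')\le S\varphi_\infty(\nu')$. It follows that $\varphi_\infty(\nu')=1$ and $W(\nu')=S$.

This completes the proof of Theorem 3, and $\nu'=\nu^*$. Since the initial subsequence was arbitrary, $\nu_\pi\to\nu^*$ and $W_n(\pi)\to S$. Now (1.2) follows from (2.5) and (2.7). $\square$

## 6 The Limiting Rule of Succession

From now on we write $a_k:=a_k(\nu^*)$ and $\varphi^*_k:=\varphi_k(\nu^*)$. The $a_k$ increase strictly by the Cauchy–Schwarz inequality. Their further properties come from the first variation of $W$. The step from analyticity to discreteness in the next proof is classical; cf. [13].

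**Theorem 9** *We have $\Phi_a\le\frac12$ on $[0,\infty)$, with equality on the support of $\nu^*$. In particular, $a_0\le\frac12$. The support is an infinite set with finitely many points in every bounded interval. Furthermore,*

$$\sum_{k\ge1}k^{\omega-1}(a_k-k-\beta)^2<\infty,\qquad\lim_{\theta\uparrow1}\,(1-\theta)\sum_{k\ge1}\theta^k\,k^\omega(a_k-k-\beta)=-S .\tag{6.1}$$

PROOF. The $\varphi_k^*$ lie between two positive constants. Put $\xi_k:=\varphi^*_{k+1}/\varphi^*_k=a_k/(k+\beta)$. Since the energy is finite,

$$\sum_kw_k(\xi_k-1)^2<\infty ,\tag{6.2}$$

which is the first assertion in (6.1).

For $\nu\in\mathcal M$ and $t>0$ we have $W(\nu^*+t\nu)\le S(1+t\varphi_\infty(\nu))$. The difference quotient of the $k$-th energy term is at most $w_k\ell(\varphi_{k+1}(\nu),\varphi_k(\nu))$, and it decreases as $t\downarrow0$. Monotone convergence gives

$$\int V\,d\nu-\sum_kw_k\big[\varphi_{k+1}(\nu)\log\xi_k-\varphi_k(\nu)(\xi_k-1)\big]\le S\,\varphi_\infty(\nu).\tag{6.3}$$

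For the unit mass at $z$, this reads $\Phi_a(z)-\frac12\le0$.

If $\nu$ is the restriction of $\nu^*$ to a bounded interval, then small negative $t$ are also allowed. In this case $\varphi_k(\nu)$ decays faster than geometrically, so we may differentiate termwise and obtain $\int(\Phi_a-\frac12)\,d\nu=0$. Hence $\Phi_a=\frac12$ on the support of $\nu^*$.

The function $\Phi_a(z)-z\log z$ is entire. Therefore $\Phi_a-\frac12$ is analytic and not identically zero on $(0,\infty)$. Its zeros cannot accumulate at the origin either, where it equals $a_0-\frac12+z\log z+O(z)$. The support is unbounded because the $a_k$ are.

For the last assertion write $A_\theta[s_k]:=(1-\theta)\sum_k\theta^{k+\beta}s_k$. We apply (6.3) to $T_\theta\nu^*$ and to $\nu^0-T_\theta\nu^0$. By (3.4), the brackets in (6.3) become

$$\theta^{k+\beta}\big[\ell(\varphi_{k+1}^*,\varphi_k^*)-(1-\theta)\varphi^*_{k+1}\log\xi_k\big]$$

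and

$$(1-\theta^{k+\beta})(\log\xi_k-\xi_k+1)+(1-\theta)\theta^{k+\beta}\log\xi_k,$$

respectively. Using (6.2) and dominated convergence, we get

$$\limsup_{\theta\to1}A_\theta[w_k\varphi^*_{k+1}\log\xi_k]\le-S\le\liminf_{\theta\to1}A_\theta[w_k\log\xi_k].$$

By (3.1), the two sequences in brackets differ by at most $C\sqrt{k+1}\,\sqrt{w_k}\,|\xi_k-1|$. By (6.2) and the Cauchy–Schwarz inequality, the sum of the first $K$ of these bounds is $o(K)$. Their Abel means thus tend to zero, and $A_\theta[w_k\log\xi_k]\to-S$. Finally, (6.2) and $\Gamma(k+\beta)/k!=k^\omega(1+O(1/k))$ imply

$$w_k\log\xi_k=k^\omega(a_k-k-\beta)+o(1).\qquad\square$$

It remains to show that the optimal rules for finite $n$ have to use the numbers $a_k$. For this purpose we test them against the priors of Section 4.

**Theorem 10** *Fix $m$. Along a sequence $n\to\infty$, let $q=q^{(n)}$ be rules with*

$$\max_uF_q(u)\le R_{n,m}+o(n^{-2-\omega}),$$

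*for instance minimax rules. Fix a letter $j$, an integer $k\ge0$ and $\eta>0$. Among the count vectors $\alpha$ with $\alpha_j=k$, the proportion of those with*

$$|n\,q_j(\alpha)-a_k|>\eta$$

*tends to zero. For $m=1$ there is only one such count vector, and $nq_j(\alpha)\to a_k$.*

PROOF. Given $\delta>0$, Lemma 6 provides a profile $g$ with

$$W(g\nu^0)\ge S-\delta,\qquad\varphi_k(g\nu^0)\ge\varphi_k^*/2,\qquad|a_k(g\nu^0)-a_k|\le\eta/2 .$$

Let $\pi=\pi_{m+1,n}$. From (2.6), (2.7), Proposition 7 and Theorem 8 it follows that

$$\mathbb E_\pi\,\ell(nQ_j,nq_j)\le(\delta+o(1))(m+1)\,\varepsilon .\tag{6.4}$$

For small $\sigma>0$, let $\mathcal K_\sigma$ consist of the $\alpha$ with $\alpha_j=k$ whose other entries are at least $\sigma n$. There are $\asymp n^{m-1}$ count vectors with $\alpha_j=k$, and all but a proportion $O(\sigma)+o(1)$ of them belong to $\mathcal K_\sigma$. Under the Dirichlet prior, each $\alpha\in\mathcal K_\sigma$ has the probability

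$$\frac{n!\,\Gamma((m+1)\beta)}{\Gamma(N)}\prod_{i=0}^m\frac{\Gamma(\alpha_i+\beta)}{\alpha_i!\,\Gamma(\beta)}\ge c\,\varepsilon\,n^{1-m},$$

where $c$ depends only on $m,k,\sigma$. Under $\pi$ this probability is multiplied by the Dirichlet posterior expectation of $\prod_ig(nu_i)/Z_{m+1}(n)$. Since $m$ is fixed, $Z_{m+1}(n)\to1$, and this factor tends to $\varphi_k(g\nu^0)$ uniformly on $\mathcal K_\sigma$. Thus (6.4) gives

$$\limsup\ n^{1-m}\sum_{\alpha\in\mathcal K_\sigma}\ell(nQ_j(\alpha),nq_j(\alpha))\le C\delta,$$

with $C$ independent of $\delta$ and $g$.

By Proposition 7, we have $|nQ_j-a_k|\le3\eta/4$ on $\mathcal K_\sigma$ for large $n$. By (2.1), every $\alpha$ with $|nq_j-a_k|>\eta$ then contributes at least a positive constant that depends only on $k$ and $\eta$. We let $\delta\to0$ and then $\sigma\to0$. $\square$

By (6.1), the sequence $a_k-k$ is not eventually constant. Now fix $m$ and consider a rule with $q_j$ proportional to $\alpha_j+\gamma(\alpha_j)$, where $\gamma$ is positive, independent of $n$, and eventually constant. It satisfies $nq_j\to k+\gamma(k)$ for $\alpha_j=k$. Theorem 10 shows that its maximal redundancy exceeds $R_{n,m}$ by at least a positive multiple of $n^{-2-1/\sqrt6}$ for all large $n$.
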